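\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{cond}{Condition}
\newtheorem{df}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sphere}{\mathbb S^{d-1}}
\newcommand{\Sob}{\mathfrak S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lspan}{span}

\title{A short proof of the memorization--robustness tradeoffs\\ for random features and neural tangent models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the tradeoffs of Dohmatob (2021) between memorization and robustness for linearized two-layer networks. With $n$ samples, input dimension $d$ and width $k$, these say that a model which fits the data below the noise level has Sobolev-seminorm at least of order (i) $\sqrt n$ for dot-product kernels with $n/d\le\gamma_1<1$, including infinite-width random features (RF) and neural tangent kernels (NTK); (ii) $\sqrt n$ for finite-width RF with $k\asymp d$; and (iii) $\sqrt{n/k}$ for finite-width NTK with $k\asymp d$. The original argument combines generalization bounds with the spectral analysis of nonlinear random matrices. We use neither. Part (i) follows from Cauchy--Schwarz and a bound on row sums, and parts (ii) and (iii) from Chebyshev's inequality in an orthonormal basis. The outside inputs are the Poincar\'e inequality and, for (i) only, the fact that a rectangular Gaussian matrix is well-conditioned. No logarithmic factors are lost, and the hidden weights need not be random.
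\end{abstract}

\section{Introduction}
Let $\mathcal D_n=\{(x_1,y_1),\ldots,(x_n,y_n)\}$ be a sample with noisy labels. Fix an activation function $\sigma$ and hidden weights $W=(w_1,\ldots,w_k)\in\R^{k\times d}$. A two-layer network has two standard linearizations at $W$, the random features model \citep{rf} and the neural tangent model \citep{jacot}:
\begin{align}
\text{RF:}\quad f(x)&=\sum_{j=1}^k v_j\,\sigma(w_j^\top x), & v_j&\in\R,\label{eq:rf}\\
\text{NTK:}\quad f(x)&=\sum_{j=1}^k \sigma'(w_j^\top x)\,a_j^\top x, & a_j&\in\R^d.\label{eq:ntk}
\end{align}
At infinite width, both become kernel methods. The main result of \citet{dohmatob} is that such models cannot fit the noise in $\mathcal D_n$ unless their input gradient is large on average. This note proves that result by elementary means.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\one$ for the all-ones vector. The matrix $X\in\R^{n\times d}$ has rows $x_i$, and $y,f(X)\in\R^n$ have entries $y_i,f(x_i)$. We abbreviate ``with probability'' to w.p.

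\subsection{Problem setup}
\paragraph{Generic dataset.} The pairs $(x_i,y_i)$ are iid, and $x_i$ follows the uniform distribution $\tau_d$ on the unit sphere $\sphere$, with $d\ge3$. Inside an expectation, an unindexed $x$ is a fresh sample from $\tau_d$. Write $y_i=g(x_i)+z_i$, where $g(x_i)=\E[y_i\mid x_i]$. The Bayes-optimal error is $\varepsilon^\star=\E z_1^2$, and the training error of $f$ is $\widehat\varepsilon_n(f)=\|y-f(X)\|^2/n$.

\begin{cond}[Noisy labels]\label{cond:labels}
$\varepsilon^\star>0$, and for a constant $M$ we have $|g|\le M$ and $\E[z_1^4\mid x_1]\le M^4$.
\end{cond}
This covers the label models of \citet{dohmatob}: labels in $\{\pm1\}$, and a bounded linear target with (sub-)Gaussian noise. Dividing labels and models by $M$ only changes constants, so \emph{we take $M=1$}. Then $\E[z_i^2\mid x_i]\le1$ and $\varepsilon^\star\le1$.

\begin{df}[Memorization]
Fix $\varepsilon\in[0,\varepsilon^\star)$. A model $f$ \emph{$\varepsilon$-memorizes} $\mathcal D_n$ if $\widehat\varepsilon_n(f)\le\varepsilon$. Equivalently $\Delta_f\ge\Delta$, where
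\[
\Delta_f:=\varepsilon^\star-\widehat\varepsilon_n(f),\qquad \Delta:=\varepsilon^\star-\varepsilon\in(0,1].
\]
\end{df}

\subsection{Prior works}
\paragraph{The original proof.} The only earlier proof of the tradeoffs that we know is that of \citet{dohmatob}. A Rademacher bound first shows that a memorizer has large norm in the reproducing kernel Hilbert space (RKHS). The Poincar\'e inequality transfers this to the gradient, at the cost of the smallest eigenvalue of a nonlinear covariance matrix. That eigenvalue is then estimated in each regime, using moment expansions on the sphere, the linearization theory of kernel random matrices \citep{elkaroui}, and the Bai--Yin law. We keep the use of the Poincar\'e inequality, and a triangle-inequality step sketched in the last appendix of that paper.

\paragraph{Related ideas.}
\begin{itemize}
\item[--] \emph{Lipschitz laws.} The law of robustness conjectured by \citet{bln} was established in various forms by \citet{bs}, \citet{shmalo} and \citet{peter}. These results bound the maximum of the gradient, and do not imply a bound on its average. We use the observation of \citet[Lemma 2.1]{bs} that a memorizer must correlate with the noise.
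\item[--] \emph{Whitening.} \citet{muthukumar}, \citet{holzmuller} and \citet{ghosh} use whitened features to show that overfitting with $p$ features costs excess risk of order $n/p$. The last of these is closest to our Lemma~\ref{lm:features}. It gives a bound in expectation for general features, whereas we need high probability and a free intercept.
\item[--] \emph{Centering the kernel.} \citet{murray} remove the constant term of a power-series kernel and compare the rest with $XX^\top$. Our estimate \eqref{eq:rows} is of this kind. Centering is also a key step for \citet{bombari}, who bound the gradient of min-norm RF interpolators.
\end{itemize}

\subsection{The measure of robustness: Sobolev-seminorm}
\begin{df}[\citealp{dohmatob}]
If $f:\sphere\to\R$ is differentiable almost everywhere, with spherical gradient $\nabla f$, then $\Sob(f):=(\E\|\nabla f(x)\|^2)^{1/2}\in[0,\infty]$.
\end{df}
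For example, $x\mapsto u^\top x$ has spherical gradient $(I-xx^\top)u$. The seminorm does not see jumps. This matters for \eqref{eq:ntk}, which is in general discontinuous when $\sigma$ is the ReLU.

\subsection{Summary of main contributions}
The following theorem contains the lower bounds of \citet[Sections 3, 5 and 6]{dohmatob}, which make up the tradeoff announced in Section 1.4 of that paper.

\begin{thm}[Tradeoff between memorization and robustness]\label{thm:main}
Assume Condition~\ref{cond:labels}. In each setting below there are constants $c_0,C_0>0$ such that, w.p.\ at least $1-C_0(n^{-1/2}+k^{-1})/\Delta$, every model $f$ of the given form which $\varepsilon$-memorizes $\mathcal D_n$ satisfies
\[
\Sob(f)\ \ge\ c_0\,\big(\varepsilon^\star-\widehat\varepsilon_n(f)\big)\sqrt{n'}\ \ge\ c_0\,(\varepsilon^\star-\varepsilon)\sqrt{n'}.
\]
\begin{itemize}
\item[(i)] \emph{Dot-product kernels, infinite-width RF and NTK} ($k=\infty$, $n'=n$). Here $f(x)=\sum_{i}c_i\phi(x_i^\top x)$ and $n/d\le\gamma_1<1$. The function $\phi:[-1,1]\to\R$ is continuous, defines a positive-definite kernel in every dimension, and is twice differentiable at $0$ with $\phi'(0)\ne0$.
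\item[(ii)] \emph{Finite-width RF} ($n'=n$). Here $f$ is as in \eqref{eq:rf}, $k/d\le\gamma_2$, and $\sigma$ is locally Lipschitz.
\item[(iii)] \emph{Finite-width NTK} ($n'=n/k$). Here $f$ is as in \eqref{eq:ntk}, $k/d\le\gamma_2$, and $\sigma'$ is locally Lipschitz or takes finitely many values.
\end{itemize}
In (ii) and (iii), $W$ is any matrix independent of $\mathcal D_n$. The constants depend only on $(\phi,\gamma_1)$ or on $(\sigma,\gamma_2)$.
\end{thm}

For fixed $\Delta$ the failure probability is $O(n^{-1/2})$ in (i). It is $O(n^{-1/2}+d^{-1})$ in (ii) and (iii) when $k\asymp d$. These are polynomially small, as in the original statements. Remark~\ref{rmk:ntk} checks that (iii) includes the original hypothesis on $\sigma$. Some dependence on $\Delta$ is unavoidable: on pure Gaussian noise, $f=0$ has $\Delta_f\ge n^{-1/2}$ with probability bounded away from zero.

The proof rests on two observations.
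\begin{itemize}
\item[--] \emph{At infinite width, one test function suffices.} Correlating $f$ with a single linear function bounds all its coefficients.
\item[--] \emph{At finite width, only the dimension matters.} The statement concerns a linear space of functions, so we are free to choose its basis. In an orthonormal basis the covariance matrix is the identity, and no eigenvalue is left to estimate.
\end{itemize}
Short deductions are given in place. The three remaining proofs are in Appendices~\ref{app:kernel}--\ref{app:step}. Appendix~\ref{app:kernel} proves (i) independently of the other two.

\section{Preliminaries}
\subsection{Warmup: interpolating random signs}
Let the $y_i$ be uniform signs independent of $X$. Let $\psi=(\psi_1,\ldots,\psi_p)$ be smooth, centered and orthonormal in $L^2(\tau_d)$. If $f=\theta^\top\psi$ interpolates the data, then
\[
n=\sum_iy_if(x_i)\le\|\theta\|\,\Big\|\sum_iy_i\psi(x_i)\Big\|,\qquad\text{while}\qquad \E\Big\|\sum_iy_i\psi(x_i)\Big\|^2=np.
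\]
By Markov's inequality, w.p.\ at least $0.99$ every such $f$ has $\var f=\|\theta\|^2\ge n/(100p)$. Fact~\ref{fact:poincare} below gives $\Sob(f)^2\ge n(d-1)/(100p)$. The choices $p=k\asymp d$ and $p=kd$ give the rates in (ii) and (iii).

\subsection{Two classical facts}
\begin{fact}[Poincar\'e inequality; see \citealp{bgl}]\label{fact:poincare}
Every $f$ in the Sobolev space $H^1(\sphere)$ satisfies $\Sob(f)^2\ge(d-1)\var f$.
\end{fact}
Lipschitz functions lie in $H^1$. So does a continuous function that is $C^1$ off a finite set and has $\Sob(f)<\infty$, since almost every line in a chart misses that set.

\begin{fact}[\citealp{ds}; see {\citealp[Corollary 5.35]{vershynin}}]\label{fact:gauss}
Let $G\in\R^{n\times d}$, $n\le d$, have iid $\mathcal N(0,1)$ entries, and let $t\ge0$. Then w.p.\ at least $1-2e^{-t^2/2}$, all $n$ singular values of $G$ lie within $\sqrt n+t$ of $\sqrt d$.
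\end{fact}

\section{Law of robustness for dot-product kernels}
Let $K(x,x')=\phi(x^\top x')$. Its \emph{representer subspace} $\lspan_K(X)$ consists of the functions $\sum_ic_iK(x_i,\cdot)$ with $c\in\R^n$.

\begin{cond}\label{cond:phi}
$\phi$ is continuous on $[-1,1]$ and $C^1$ on $(-1,1)$, with $\phi'(0)\neq0$ and
\[
|\phi(t)-\phi(0)-\phi'(0)t|\le L|\phi'(0)|\,t^2\qquad\text{for all }t\in[-1,1].
\]
\end{cond}
The kernels in Theorem~\ref{thm:main}(i) satisfy this. A finite $L$ exists by Taylor's theorem near $0$ and boundedness elsewhere. The $C^1$ property serves only to define $\Sob(f)$ and apply Fact~\ref{fact:poincare}. It is automatic, because a continuous $\phi$ that is positive-definite in every dimension is a power series with nonnegative summable coefficients \citep{schoenberg}.

\begin{thm}[Law of robustness for dot-product kernels]\label{thm:kernel}
Assume Conditions~\ref{cond:labels} and~\ref{cond:phi}. Let $n/d\le\gamma_1<1$ and $d\ge12L^2$, and put $\kappa=4/(1-\sqrt{\gamma_1})$. Then w.p.\ at least $1-O(n^{-1/2}/\Delta)-2e^{-2d/\kappa^2}$, every $f\in\lspan_K(X)$ which $\varepsilon$-memorizes $\mathcal D_n$ satisfies
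\[
\Sob(f)\ge\frac{\Delta_f\sqrt n}{12(1+L)\kappa^3}.
\]
\end{thm}
The proof, in Appendix~\ref{app:kernel}, shows that $f(X)$ lies within $O(\Sob(f))$ of a constant vector. The labels are at distance of order $\sqrt n$ from every constant vector.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $d\ge n$, the term $2e^{-2d/\kappa^2}$ is $O(\kappa n^{-1/2})$. If $d<12L^2$, then $n<12L^2$ and the claim is vacuous for large $C_0$.
\end{proof}

\begin{rmk}
The constant vector has to be split off. The original proof uses $\lambda_{\max}(K(X,X))=O(1)$, but \eqref{eq:rows} shows that this eigenvalue is $n\phi(0)+O(1)$ when $\phi(0)>0$. That is the case for the Gaussian and ReLU RF kernels.
\end{rmk}

\subsection{Infinite-width RF and NTK}
The infinite-width law of \citet[Section 3.1]{dohmatob} assumes that the limiting kernel is of the type in Theorem~\ref{thm:main}(i), so it is a special case. For the ReLU, up to scale,
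\[
\phi_{\rm RF}(t)=\frac{t\arccos(-t)+\sqrt{1-t^2}}{\pi},\qquad \phi_{\rm NTK}(t)=\frac{t\arccos(-t)}{\pi},
\]
and both have derivative $1/2$ at $0$. When the min-norm interpolator exists, it lies in $\lspan_K(X)$ and has $\Delta_f=\varepsilon^\star$. Its seminorm is therefore at least $c_0\varepsilon^\star\sqrt n$ on the event of the theorem.

\section{Law of robustness for feature-based models}
The next lemma is the warmup made uniform over memorizers, with general labels, an intercept and a small exceptional set. It is proved in Appendix~\ref{app:features}.

\begin{lm}[Coefficients of a memorizer]\label{lm:features}
Assume Condition~\ref{cond:labels}. Fix a measurable set $U\subseteq\sphere$, a number $r\ge1$, and a measurable map $\psi:\sphere\to\R^p$ vanishing outside $U$, such that
\[
\tau_d(U^c)\le1/r,\qquad \Sigma:=\E[\psi(x)\psi(x)^\top]\preceq I,\qquad \tr\Sigma\le r.
\]
Then w.p.\ $1-O((n^{-1/2}+r^{-1})/\Delta)$ the following holds for all $b\in\R$ and $\theta\in\R^p$: if $f=b+\theta^\top\psi$ on $U$ and $f$ $\varepsilon$-memorizes $\mathcal D_n$, then $\|\theta\|\ge\frac18\Delta_f\sqrt{n/r}$.
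\end{lm}

\begin{thm}[Law of robustness for linear spaces]\label{thm:linear}
Assume Condition~\ref{cond:labels}. Let $V\subseteq H^1(\sphere)$ be a fixed linear space of continuous functions, of dimension at most $p$. Then w.p.\ $1-O((n^{-1/2}+p^{-1})/\Delta)$, every $f\in V$ which $\varepsilon$-memorizes $\mathcal D_n$ satisfies
\[
\Sob(f)\ge\frac{\Delta_f}{8}\sqrt{\frac{n(d-1)}p}.
\]
\end{thm}
\begin{proof}
Let $\psi$ list an $L^2(\tau_d)$-orthonormal basis of $\{f-\E f: f\in V\}$. Each $f\in V$ equals $\E f+\theta^\top\psi$, where $\|\theta\|^2=\var f\le\Sob(f)^2/(d-1)$. Apply Lemma~\ref{lm:features} with $U=\sphere$ and $r=p$.
\end{proof}

\begin{rmk}
For a feature map $\Phi:\sphere\to\R^p$, the rate in \citet[Section 4]{dohmatob} is $\sqrt{n/\alpha_\Phi}$, where $\alpha_\Phi=\E\|\Phi\|^2/(d\,\lambda_{\min}(\cov\Phi))$. Since $\E\|\Phi\|^2\ge\tr\cov\Phi$, we always have $\alpha_\Phi\ge p/d$. So no eigenvalue estimate could make that rate exceed $\sqrt{nd/p}$.
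\end{rmk}

\section{Law of robustness for finite-width RF}
Here and in the next section we condition on $W$. The classes \eqref{eq:rf} and \eqref{eq:ntk} are then fixed linear spaces, and they contain the representer subspaces of the empirical RF and NTK kernels. The original RF argument takes $\sigma$ to be $1$-Lipschitz and adds curvature conditions, which we do not need.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The models \eqref{eq:rf} are Lipschitz and form a space of dimension at most $k$. Apply Theorem~\ref{thm:linear} and note that $(d-1)/k\ge1/(2\gamma_2)$.
\end{proof}

\section{Law of robustness for finite-width NTK}
For smooth activations the same count applies. For the ReLU, the models \eqref{eq:ntk} jump across the hyperplanes $w_j^\perp$, so Fact~\ref{fact:poincare} is unavailable, although the original proof applies it to them. We use instead that these models are linear on each of at most $2^k$ cells. The proof is in Appendix~\ref{app:step}.

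\begin{thm}[Law of robustness for piecewise-linear activations]\label{thm:step}
Assume Condition~\ref{cond:labels}, and let $\sigma'$ take at most $q$ values. For any fixed $W$, w.p.\ $1-O((n^{-1/2}+k^{-1})/\Delta)$, every model \eqref{eq:ntk} which $\varepsilon$-memorizes $\mathcal D_n$ satisfies
\[
\Sob(f)\ge\frac{\Delta_f}{12}\,(2q)^{-k/(d-1)}\sqrt{\frac nk}.
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
If $\sigma'$ is locally Lipschitz, apply Theorem~\ref{thm:linear} with $p=kd$. Otherwise apply Theorem~\ref{thm:step}, with $k/(d-1)\le2\gamma_2$.
\end{proof}

\begin{rmk}[The original hypothesis]\label{rmk:ntk}
The activations named in \citet[Sections 6 and 7]{dohmatob} are the ReLU, absolute value, tanh and erf, and all four are covered. The formal hypothesis, as used in that paper's proof, has unit vectors $w_j$ and bounded $\sigma'$. It requires $\E[\sigma'(u^\top x)\sigma'(v^\top x)]=\phi_{\sigma'}(u^\top v)$ for unit $u,v$, where $\phi_{\sigma'}$ depends only on the activation.

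This is covered too. Taking $v=\pm u$ shows that the even functions $h_\pm(t)=(\sigma'(t)\pm\sigma'(-t))^2$ have means $m_\pm=\E h_\pm(u^\top x)$ independent of $d$. Hence $\int_0^1(h_\pm-m_\pm)(1-t^2)^\ell\,dt=0$ for all large integers $\ell$, and $h_\pm=m_\pm$ almost everywhere by Weierstrass' theorem. So $\sigma'$ takes at most four values on $[-1,1]$, up to a null set.
\end{rmk}

\section{Conclusion}
The tradeoffs between memorization and robustness in the RF and NTK regimes need no spectral theory of nonlinear random matrices. At infinite width they come from the linear term of the kernel. At finite width they come from the number of trainable parameters.

\paragraph{Limitations and future directions.}
\begin{itemize}
\item[(1)] \emph{Upper bounds.} We have treated the laws of robustness, which are lower bounds. The separate upper bounds of \citet{dohmatob} for particular interpolators, and the multiple-descent phenomenon, are not revisited.
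\item[(2)] \emph{Other data and models.} As in the original theorems, the inputs are uniform on the sphere. Theorem~\ref{thm:linear} uses this only through the Poincar\'e inequality. We do not treat hidden weights trained on $\mathcal D_n$, or finite-width NTK models in which $\sigma'$ both jumps and varies between its jumps.
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:kernel} (dot-product kernels)}\label{app:kernel}
Rescaling $\phi$ does not change $\lspan_K(X)$, so assume $\phi(t)=\phi(0)+t+\rho(t)$ with $|\rho(t)|\le Lt^2$. Let $f(x)=\sum_ic_i\phi(x_i^\top x)$. We may assume $\Sob(f)<\infty$. Then $f\in H^1$, because it is $C^1$ off the points $\pm x_i$.

\paragraph{The data.} Realize $X$ as $D^{-1}G$, where $G$ is Gaussian and $D$ is the diagonal matrix of its row norms. By Fact~\ref{fact:gauss} with $t=2\sqrt d/\kappa$, w.p.\ at least $1-2e^{-2d/\kappa^2}$ the singular values of $G$ lie in $[2\sqrt d/\kappa,2\sqrt d]$. Its row norms then lie in the same interval, so
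\begin{equation}\label{eq:cond}
\text{all $n$ singular values of $X$ lie in }[1/\kappa,\kappa].
\end{equation}
The labels have bounded fourth moment, so their sample variance $\widehat v=\min_b\|y-b\one\|^2/n$ satisfies $\E|\widehat v-\var y_1|=O(n^{-1/2})$. Also $\var y_1\ge\varepsilon^\star$. By Markov's inequality, $\widehat v\ge\varepsilon^\star-\Delta/2$ w.p.\ $1-O(n^{-1/2}/\Delta)$. On these two events, the rest of the proof is deterministic.

\paragraph{The seminorm bounds the coefficients.} Let $t$ be a coordinate of $x\sim\tau_d$. Then $\E t^2=1/d$ and $\E t^4\le3/d^2$, so $\E|t|^3\le\sqrt3\,d^{-3/2}$. By rotational symmetry $\E[\phi(x_i^\top x)\,x]=\mu x_i$, where
\[
\mu=\E[t\phi(t)]\ge\frac1d-L\,\E|t|^3\ge\frac1{2d}.
\]
Put $u=X^\top c$. Cauchy--Schwarz and Fact~\ref{fact:poincare} give
\[
\mu\|u\|^2=\cov\big(f(x),u^\top x\big)\le\frac{\Sob(f)}{\sqrt{d-1}}\cdot\frac{\|u\|}{\sqrt d}.
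\]
Hence $\|u\|\le3\Sob(f)$, and $\|c\|\le3\kappa\,\Sob(f)$ by \eqref{eq:cond}.

\paragraph{The coefficients bound the fitted values.} We have $K(X,X)=\phi(0)\one\one^\top+XX^\top+R$, where $R_{ij}=\rho(x_i^\top x_j)$. The norm of a symmetric matrix is at most its largest absolute row sum, so
\begin{equation}\label{eq:rows}
\|R\|_{op}\le L\max_i\sum_j(x_j^\top x_i)^2=L\max_i\|Xx_i\|^2\le L\kappa^2.
\end{equation}
With $b=\phi(0)\sum_ic_i$, it follows that
\[
\|f(X)-b\one\|=\|(XX^\top+R)c\|\le3(1+L)\kappa^3\,\Sob(f).
\]

\paragraph{Conclusion.} If $f$ $\varepsilon$-memorizes $\mathcal D_n$, the triangle inequality gives
\[
\frac{\|f(X)-b\one\|}{\sqrt n}\ge\sqrt{\varepsilon^\star-\Delta/2}-\sqrt{\widehat\varepsilon_n(f)}\ge\frac{\Delta_f-\Delta/2}{2}\ge\frac{\Delta_f}4,
\]
where we used that both square roots are at most $1$. Compare the last two displays.\qed

\section{Proof of Lemma~\ref{lm:features} (coefficients of a memorizer)}\label{app:features}
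Remove from $U$ the points where $\|\psi\|^2>r\sqrt n$, and set $\psi=0$ there. The bounds on $\Sigma$ persist. We now have $\E\|\psi\|^4\le r^2\sqrt n$, and $\tau_d(U^c)\le r^{-1}+n^{-1/2}$ by Markov's inequality.

Let $\Psi\in\R^{n\times p}$ have rows $\psi(x_i)$. Let $P$ be the orthogonal projector onto the vectors of $\R^n$ that sum to zero and vanish at every $i$ with $x_i\notin U$. It depends only on $X$, and $Pf(X)=P\Psi\theta$. Expanding the square and dropping a nonnegative term,
\begin{equation}\label{eq:basic}
n\widehat\varepsilon_n(f)\ge\|Pz+P(g(X)-\Psi\theta)\|^2\ge A-2\|\theta\|\sqrt B,
\end{equation}
where
\[
A=\|z\|^2-z^\top(I-P)z+2z^\top Pg(X),\qquad B=\|\Psi^\top Pz\|^2.
\]
Neither $A$ nor $B$ depends on $f$. Given $X$, the $z_i$ are independent and centered, with second and fourth moments at most $1$.

\paragraph{The term $A$.} Its three summands satisfy
\[
\E\big|\|z\|^2-n\varepsilon^\star\big|\le\sqrt n,\qquad
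\E\, z^\top(I-P)z\le\E\tr(I-P)\le1+n\tau_d(U^c),\qquad
\E|z^\top Pg(X)|\le\sqrt n.
\]
By Markov's inequality, $A\ge n(\varepsilon^\star-\Delta/2)$ w.p.\ $1-O((n^{-1/2}+r^{-1})/\Delta)$.

\paragraph{The term $B$.} Write $B=z^\top Qz$ with $Q=P\Psi\Psi^\top P$. Then $\E[B\mid X]\le\tr Q\le\|\Psi\|_F^2$. The iid sum $\|\Psi\|_F^2$ has mean at most $nr$ and variance at most $n^{3/2}r^2$. Given $X$, the products $z_iz_j$ with $i\le j$ are uncorrelated and have variance at most $1$. So $\var(B\mid X)\le2\|Q\|_F^2\le2\|\Psi\Psi^\top\|_F^2$, and
\[
\E\|\Psi\Psi^\top\|_F^2=n\E\|\psi\|^4+n(n-1)\tr(\Sigma^2)\le n^{3/2}r^2+n^2r.
\]
By Chebyshev's inequality, w.p.\ $1-O(n^{-1/2}+r^{-1})$ both $\|\Psi\|_F^2$ and $B-\E[B\mid X]$ are at most $2nr$. Then $B\le4nr$.

\paragraph{Conclusion.} Substituting in \eqref{eq:basic} gives $4\|\theta\|\sqrt{r/n}\ge\Delta_f-\Delta/2\ge\Delta_f/2$.\qed

\section{Proof of Theorem~\ref{thm:step} (piecewise-linear activations)}\label{app:step}
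Call the level sets of $x\mapsto(\sigma'(w_j^\top x))_{j\le k}$ \emph{cells}. There are at most $q^k$ of them. A model \eqref{eq:ntk} has the form $f(x)=F(x)^\top x$, where $F(x)=\sum_j\sigma'(w_j^\top x)a_j$ is constant on each cell. Thus $\nabla f(x)=(I-xx^\top)F(x)$ almost everywhere, namely at each density point of a cell where $f$ is differentiable.

\paragraph{On large cells, the gradient controls $F$.} For $u\in\R^d$ and $0<\eta\le1$,
\begin{equation}\label{eq:cap}
\tau_d\{x:\|(I-xx^\top)u\|<\eta\|u\|\}\le\eta^{d-1}.
\end{equation}
Indeed, for unit $u$ the norm on the left has density proportional to $h(s)=s^{d-2}(1-s^2)^{-1/2}$ on $[0,1]$, and $h(\eta s)\le\eta^{d-2}h(s)$.

Define $\eta$ by $\eta^{d-1}=(2q)^{-k}$, and let $U$ be the union of the cells of measure at least $2\eta^{d-1}$. Then $\tau_d(U^c)\le2^{1-k}\le1/k$. By \eqref{eq:cap}, we have $\|\nabla f\|\ge\eta\|F\|$ on at least half of each cell in $U$. Therefore
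\begin{equation}\label{eq:cells}
\Sob(f)^2\ge\frac{\eta^2}2\,\E\big[1_U\|F\|^2\big].
\end{equation}

\paragraph{An orthonormal basis.} Let $e_1,\ldots,e_m$, with $m\le k$, be an $L^2(\tau_d)$-orthonormal basis for the span of the functions $1_U(x)\sigma'(w_j^\top x)$. Then $1_UF=\sum_\ell e_\ell\theta_\ell$ for some $\theta_\ell\in\R^d$. This holds pointwise, since the cells in $U$ have positive measure. Put
\[
\psi(x)=(e_1(x)x,\ldots,e_m(x)x),\qquad\theta=(\theta_1,\ldots,\theta_m).
\]
Then $f=\theta^\top\psi$ on $U$, and $\|\theta\|^2=\E[1_U\|F\|^2]$. Neither $U$ nor $\psi$ depends on $f$.

For every $\vartheta\in\R^{md}$ we have $\E(\vartheta^\top\psi)^2\le\E\|\sum_\ell e_\ell\vartheta_\ell\|^2=\|\vartheta\|^2$, so $\Sigma\preceq I$. Also $\tr\Sigma=m\le k$. Lemma~\ref{lm:features} with $r=k$ gives $\|\theta\|\ge\frac18\Delta_f\sqrt{n/k}$ for every $\varepsilon$-memorizer, with the stated probability. Finally $\Sob(f)\ge\eta\|\theta\|/\sqrt2$ by \eqref{eq:cells}, and $8\sqrt2<12$.\qed

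\end{document}
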